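# Neural Tangent Kernel of Matrix Product States at Finite Bond Dimension: The Threshold for Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Draper showed that the Neural Tangent Kernel (NTK) of a Matrix Product State (MPS) is constant during training when the bond dimensions tend to infinity one after another, with the chain length, the data and the time horizon fixed. We determine, up to logarithmic factors, how large the bond dimension must be. Consider an MPS with $n$ sites and smallest bond dimension $D$, trained by gradient flow on the square loss over $m$ arbitrary samples. Let $R$ be the norm of the kernel least-squares fit of the labels. Once $D$ exceeds $n\sqrt{m+R^2}$ by a polylogarithmic factor, with high probability the NTK stays spectrally close to its limit for all time, and the loss converges exponentially to its global minimum. The initial relative error is $\tilde O(n\sqrt m/D)$, and the change during training is $\tilde O(n^2(m+R^2)/D^2)$. Both rates are attained on binary data. The condition number of the data enters only through logarithms. We also give a bound that holds simultaneously for all training directions with bounded integral.

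## 1. Introduction

An MPS represents a high-order tensor by a chain of small tensors. These models are used in supervised learning [3] and in generative modelling [4]. Their size is governed by the bond dimension, so it is natural to ask which bond dimension makes training predictable.

The main theorem of Guo and Draper [1] gives an asymptotic answer. For a Gaussian periodic MPS, the NTK converges in the sequential limit of infinite bond dimensions to a multiple of the Gram matrix of the features, and it keeps this value on bounded time intervals. The theorem gives no rate, and neither the chain nor the data set may grow.

We prove a finite-dimensional theorem that holds for all time and contains this limit. For regression with $R^2=O(m)$, it shows that the worst-case threshold is
$$D\approx n\sqrt m$$
up to logarithms. At fixed length and physical dimension, the number of parameters therefore needs to be only nearly linear in the number of samples.

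Section 2 states a moment estimate for random MPS. Section 3 treats initialization, training and regression, and contains the main result, Theorem 3.2. Section 4 gives matching lower bounds. The proofs are in Appendices A–C.

### 1.1 NTK Theory at Finite Size

The NTK was introduced in [2]. The usual finite-size argument shows that the kernel is almost constant on a ball around the initialization and that training stays in this ball [5]. For deep linear networks of depth $L$ with scalar output, Du and Hu [6] obtain convergence at width $\tilde\Omega(Lr\kappa^3)$, where $r$ and $\kappa$ are the rank and condition number of the data. Hanin and Nica [7] identified the role of the depth-to-width ratio for ReLU networks.

For MPS, the closest quantitative results that we know concern untrained tensors. Wang, Liu and Yu [11] bound the deviation of Haar-random MPS outputs from a Gaussian process. Cazeaux, Dupuy and Figueroa Justiniano [12] embed $m$-dimensional subspaces with stacks of Gaussian tensor trains of rank $O(n(m+\log(1/\delta)))$. We know of no earlier bound for the NTK of a trained MPS with growing $n$ and $m$.

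We borrow several ideas. Expanding training in contracted derivatives at initialization comes from the neural tangent hierarchy of Huang and Yau [8] and the diagrams of Dyer and Gur-Ari [9]. Yarotsky, Golikov and Gusev [10] use formal expansions of this kind for CP decompositions. Writing moments of a random MPS as a one-dimensional partition function is standard [11, 13]. Path lengths logarithmic in the condition number appear, for quadratic objectives, in [14]. The new ingredients are a diagram bound with the correct joint dependence on $n$, $m$ and $D$, and an estimate of the remainder of the expansion that holds for all time.

### 1.2 Preliminaries and Notation

Let $n\ge2$. The physical dimensions $d_k$ and bond dimensions $D_k$ are arbitrary, with $D_{n+1}=D_1$. Put
$$D=\min_kD_k,\qquad \eta_k=(D_kD_{k+1})^{-1/2},\qquad \mathcal H=\bigotimes_{k=1}^n\mathbb R^{d_k}.$$
For matrices $A_k^s\in\mathbb R^{D_k\times D_{k+1}}$ and $v\in\mathcal H$, define
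$$\Psi_v=\sum_{s_1,\dots,s_n}v_{s_1\cdots s_n}\operatorname{Tr}(A_1^{s_1}\cdots A_n^{s_n}).$$
At initialization all entries are independent, and those of $A_k$ have law $\mathcal N(0,\eta_k)$.

The samples $x^{(1)},\dots,x^{(m)}$ are deterministic, with nonzero features $\Phi_i=\bigotimes_k\phi_k(x^{(i)}_k)$. The output on sample $i$ is $\Psi_{\Phi_i}$. Let $V$ be the span of the features and $\Sigma=(\langle\Phi_i,\Phi_j\rangle)$ their Gram matrix, which may be singular. Let $\kappa$ be the ratio of its largest to its smallest nonzero eigenvalue.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $C$ and $\rho$ denote large and small positive universal constants, which may change from line to line.

## 2. MPS with Finite Bond Dimensions

### 2.1 Diagrams

Fix $\mu\ge1$ and put $\beta=n\sqrt\mu/D$. A *diagram* is a scalar built from a product of $Q$ copies of $\Psi$, called *replicas*, as follows.

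* At each site $k$, choose some disjoint pairs of replicas, called *links*. A link applies $\eta_k\sum_\alpha\partial_{A_{k,\alpha}}\otimes\partial_{A_{k,\alpha}}$ to its two replicas, where $\alpha$ runs over the entries of $A_k$.
* The argument $v$ of each replica is either set to a deterministic vector of norm at most $\sqrt\mu$ (a *cap*), or contracted with the argument of another replica through a deterministic matrix of norm at most $1$ and rank at most $\mu$ (a *wire*).
* The connected components under links are called *clusters*. A cluster consisting of two replicas and one link may be *centered*, meaning that its expectation is subtracted.

All replicas are then evaluated at the same random initialization. A centered cluster has *order* $1$. Any other cluster with $r$ replicas has order $2\lfloor(r-1)/2\rfloor$, which is at least $r-2$, and is at least $2$ when $r\ge3$. The order of a diagram is the sum of the orders of its clusters.

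### 2.2 The Moment Estimate

**Proposition 2.1.** *Let $\Gamma$ be a diagram with $Q$ replicas, order at least $o$, and at most $h$ connected components under links and wires. If $Q^2\beta\le1/2$, then*
$$|\mathbb E\,\Gamma|\le2\mu^h\,Q^{Q/2}\,(Q^2\beta)^o.$$

**Remark.** Each unit of order gains a factor $n\sqrt\mu/D$, even after all sums over samples have been carried out. The proof is in Appendix A.

## 3. NTK of MPS at Finite Bond Dimension

### 3.1 Dynamics of MPS

Site $k$ is trained with learning rate $\omega_k\eta_k$, where $\omega_k>0$ and $\sum_k\omega_k=1$. This includes the model of [1], whose variances are $\sigma_k^2\eta_k$. Dividing its tensors by $\sigma_k$ and rescaling outputs, labels and time gives $\omega_k\propto\sigma_k^{-2}$.

We take gradients in the coordinates $\theta=(A_k/\sqrt{\omega_k\eta_k})_{k\le n}$, and write $\theta_t$ for the parameter at time $t$. Define $F(\theta)\in V$ by $\langle v,F\rangle=\Psi_v$ for $v\in V$. Let $J$ be its Jacobian, and put $K=JJ^\top$ and $K_0=K(\theta_0)$. The NTK matrix is
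$$\Theta_{ij}=\langle\nabla\Psi_{\Phi_i},\nabla\Psi_{\Phi_j}\rangle=\langle\Phi_i,K\Phi_j\rangle .$$
Thus $\|K-I\|\le\varepsilon$ is equivalent to $(1-\varepsilon)\Sigma\preceq\Theta\preceq(1+\varepsilon)\Sigma$.

Training along a direction $c_t\in V$ means
$$\dot\theta_t=J(\theta_t)^\top c_t=\nabla\Psi_{c_t}(\theta_t).\tag{1}$$
Derivatives of $\Psi_v$ are always taken with $v$ held fixed. We consider two settings.

**(R) Regression.** Equation (1) is gradient flow for $\mathcal L=\frac12\sum_i(\Psi_{\Phi_i}-y_i)^2$, with deterministic labels $y$. Put $R^2=y^\top\Sigma^+y$ and $\mu=m+R^2$.

**(B) Bounded directions.** The direction is any measurable function with $\int_0^\infty|c_t|\,dt\le B$. It may depend on the initialization. Put $\mu=m(1+B^2)$.

### 3.2 NTK of MPS: Initialization

**Theorem 3.1.** *Let $p\ge2$ be even, and suppose that $\varepsilon_0=22p^3n\sqrt m/D\le1$. Then*
$$\mathbb P(\|K_0-I\|>\varepsilon_0)\le2me^{-p}.$$

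The proof is in Appendix A.

### 3.3 NTK of MPS: Training

**Theorem 3.2.** *There is a universal constant $C_*$ with the following property. Let $0<\delta<1$ and $\ell=2\lceil\log(eD\kappa/\delta)\rceil$. In either setting, suppose that*
$$\varepsilon:=\ell^{C_*}\,\frac{n\sqrt\mu}{D}\le\frac14 .$$
*Then, with probability at least $1-\delta$, the solution of (1) exists for all $t\ge0$, and*
$$\|K_0-I\|\le\varepsilon,\qquad \sup_{t\ge0}\|K(\theta_t)-K_0\|\le\varepsilon^2,\qquad \sup_{t\ge0}|\theta_t-\theta_0|\le\ell^{C_*}\sqrt\mu .$$
*In setting (B), one event works for all admissible directions.*

The proof is in Appendix B.

**Remark 3.3.** Fix $n$, the data and $B$. Setting (B) then gives the training theorem of [1], with its boundedness assumption read as a bound on $\int|c_t|\,dt$, as in [2]. The bond dimensions may tend to infinity in any manner, because only their minimum appears. The lazy training lemma of [1] also follows, since $\|A_k(t)-A_k(0)\|_F\le\ell^{C_*}\sqrt{\mu/D}$.

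**Remark 3.4.** Controlling the kernel on a Euclidean ball cannot give the theorem. Take $D_k=D$, $\omega_k=1/n$ and a normalized feature $u=\bigotimes_ku_k$ with $|u_k|=1$. Add $\pm2u_k^s\,e_1e_1^\top$ to $A_k^s$, with one sign per site. This moves $\theta$ by $2n\sqrt D$. By orthogonality of the sign monomials, the average of $\langle u,Ku\rangle$ over the signs is at least $4^{n-1}/D$. For $n\ge1+\log_2D$, the ball of radius $2n\sqrt D$ therefore contains a point with $\|K\|\ge D$. The usual argument needs a radius of order $\sqrt m$, so it cannot go beyond $m\approx n^2D$. Theorem 3.2 reaches $m\approx D^2/n^2$, up to logarithms.

### 3.4 Function Approximation by MPS

Let $H=\sum_i\Phi_i\Phi_i^\top$, and let $f\in V$ minimize $\sum_i(\langle\Phi_i,f\rangle-y_i)^2$. Then $|f|=R$, and in setting (R) we have $c_t=H(f-F(\theta_t))$. Put $r_0=f-F(\theta_0)$. The constant-kernel solution of [1] is $F^\infty_t=f-e^{-tH}r_0$.

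**Corollary 3.5.** *In setting (R), let $\lambda$ be the smallest nonzero eigenvalue of $\Sigma$, and let $\mathcal E(t)$ be the loss minus the least-squares optimum. On the event of Theorem 3.2, for all $t\ge0$,*
$$\mathcal E(t)\le e^{-\lambda t}\mathcal E(0),\qquad |F(\theta_t)-F_t^\infty|\le\varepsilon|r_0|.$$

In particular, the loss tends to zero if the features are linearly independent.

## 4. NTK on Binary Data: Lower Bounds

Take $D_k=D$, $\omega_k=1/n$ and $\phi_k(x)=(x,1-x)$, which up to normalization is the feature map used for Born machines in [1]. Choose $m\le2^{\lfloor n/2\rfloor}$ distinct binary strings that agree in their last $\lceil n/2\rceil$ positions. Then $\Sigma=I$.

**Theorem 4.1.** *For these data the following statements hold.*

1. *If $D\ge128n$, then with probability at least $\rho$,*
$$\|K_0-I\|\ge\rho\, n\sqrt m/D.$$
2. *Consider regression with any labels $y_i\ge0$. If $n\sqrt{m+|y|^2}/D\le(\log eD)^{-C}$, then with probability at least $\rho$,*
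$$\sup_{t\ge0}\|K(\theta_t)-K_0\|\ge\rho\, n^2(m+|y|^2)/D^2 .$$

**Remark.** Both the initial error and the change during regression are therefore optimal up to logarithms, in the worst case over data. We do not claim that the dependence on $B$ in setting (B) is optimal. The proof is in Appendix C.

## 5. Conclusion

Regression with an MPS follows the constant-kernel dynamics for all time once $D$ exceeds $n\sqrt{m+R^2}$ by a polylogarithmic factor. The kernel then changes by the square of the ratio of these two quantities, up to logarithms. We have not optimized the exponent $C_*$. Whether the logarithms can be removed, and whether the same threshold holds for other losses, remain open.

## Appendix A. Moments of MPS with Finite Bond Dimensions

### Proof of Proposition 2.1

If $Q$ is odd, the expectation is zero. Assume that $Q$ is even.

**Wick expansion.** The union of two perfect matchings $\tau,\tau'$ of the replicas is a union of cycles, where a common pair counts as a cycle. Let $\operatorname{dist}(\tau,\tau')$ be $Q/2$ minus the number of cycles.

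A *switch* of $\tau'$ replaces two of its pairs by another pairing of the same four elements. If the two pairs lie on different cycles, the switch merges these cycles. Otherwise it preserves their cycle or splits it in two. A splitting switch exists whenever $\tau\ne\tau'$. Hence $\operatorname{dist}$ is the least number of switches between the two matchings.

Suppose first that no cluster is centered. A link at site $k$ replaces two entries of $A_k$ by their covariance. Wick's formula therefore gives
$$\mathbb E\,\Gamma=\sum_{\pi}N(\pi)\prod_{k=1}^nD_k^{-\operatorname{dist}(\pi_{k-1},\pi_k)},\qquad \pi_0=\pi_n.\tag{2}$$
Here $\pi_k$ ranges over the perfect matchings that contain the links at site $k$. The number $N(\pi)$ is the contraction of the caps and wires in which the $k$th physical indices are identified along $\pi_k$. To check the powers of $D_k$, note that the covariances contribute $\prod_k\eta_k^{Q/2}=\prod_kD_k^{-Q/2}$, and each cycle of $\pi_{k-1}\cup\pi_k$ contributes $D_k$.

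Call the connected components of $\pi_1\cup\dots\cup\pi_n$ *blocks*. Each block is a union of clusters and has even size. By (2), a linked pair with arguments $v,v'$ has mean $\langle v,v'\rangle$. This is also its contribution when it forms a block. By inclusion–exclusion, centering restricts (2) to those $\pi$ in which no centered cluster is a block.

Fix such a $\pi$. Let $g$ be its number of blocks and $L=\sum_k\operatorname{dist}(\pi_{k-1},\pi_k)$. We claim that
$$L\ge Q-2g\ge o,\qquad |N(\pi)|\le\mu^{h+(Q-2g)/2}.\tag{3}$$

**The inequality $L\ge Q-2g$.** This is the usual genus bound. Choose a closed walk $\tau_0,\dots,\tau_L=\tau_0$ of switches that visits every $\pi_k$. The number of components of $\tau_0\cup\dots\cup\tau_i$ starts at $Q/2$, ends at a value at most $g$, and drops by at most one per step. When it drops, the switched pairs lie on different cycles of $\tau_0\cup\tau_{i-1}$, so the distance from $\tau_0$ increases by one. There are at least $Q/2-g$ such steps. The distance returns to zero, so there are at least as many decreasing steps.

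**The inequality $Q-2g\ge o$.** A cluster of size $r$ has order at most $r-1$. A block containing at least two clusters thus has total order at most its size minus two. A block consisting of one cluster is uncentered and has even size, so its order equals its size minus two. Sum over the blocks.

**The bound on $N(\pi)$.** Each block defines a multilinear form in the arguments of its replicas. Every index in this form occurs in exactly two distinct arguments. Contracting two tensors over all their shared indices gives a tensor whose Euclidean norm is at most the product of their norms. Repeating this shows that the form is bounded by $1$ on unit vectors.

Let $w$ be the number of wires, so that there are $Q-2w$ caps. The multigraph with the blocks as vertices and the wires as edges has at most $h$ components. At most $w-g+h$ wires lie outside a spanning forest. By the singular value decomposition, each of these wires is a sum of at most $\mu$ rank-one matrices of norm at most $1$. Each resulting term is a contraction along a forest. Eliminating leaves one at a time bounds it by the product of the norms of the caps. Hence
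$$|N(\pi)|\le\mu^{w-g+h}\mu^{(Q-2w)/2},$$
which completes the proof of (3).

**Summation.** By (3), a term of (2) has absolute value at most $\mu^h(\sqrt\mu/D)^L$. The sequence $\pi$ is determined by $\pi_0$ and by $L$ switches, each labelled with a bond. There are at most $Q^{Q/2}(nQ^2)^L$ such choices. Summing over $L\ge o$ proves the proposition. ∎

### Proof of Theorem 3.1

An inner product of two $\theta$-gradients is the average, with weights $\omega_k$, of a link at site $k$. So $K_0-I$ is an average of centered pairs. Take $\mu=m$, and use the projection onto $V$ as a wire. Then $\operatorname{Tr}(K_0-I)^p$ is an average of connected diagrams with $2p$ replicas and order $p$. Proposition 2.1 gives
$$\mathbb E\|K_0-I\|^p\le2m\,(8p^3n\sqrt m/D)^p .$$
Markov's inequality and $8e<22$ finish the proof. ∎

## Appendix B. NTK of MPS during Training

We construct an approximate trajectory from a truncated power series and then show that the true trajectory stays close to it.

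Put $\beta=n\sqrt\mu/D$ and $q=\ell^2$. No constant below depends on $C_*$, which is chosen last. The hypothesis gives $D\ge4^{C_*}$, so we may assume that $\ell$ exceeds any fixed constant. It also gives $n^2\mu\le D^2$, and clearly $\beta\ge1/D$.

### B.1 The Expansion

In setting (R), rescale time so that $\|H\|=1$, and put $P_t=He^{-tH}$. Splitting the integral at $t=1$ and $t=\kappa$ gives
$$\int_0^\infty\|P_t\|\,dt\le\int_0^\infty\max_{1/\kappa\le x\le1}xe^{-xt}\,dt=1+e^{-1}\log\kappa\le\ell.\tag{4}$$
The true direction satisfies $\dot c_t=-HK(\theta_t)c_t$, or equivalently
$$c_t=P_tr_0-\int_0^tP_{t-s}(K(\theta_s)-I)c_s\,ds.\tag{5}$$

Introduce a variable $z$ and consider the system
$$\dot\Delta_t=\nabla\Psi_{c_t}(\theta_0+z\Delta_t),\qquad\Delta_0=0,\tag{6}$$
$$c_t=P_tr_0-\int_0^tP_{t-s}\big\{z(K_0-I)+K(\theta_0+z\Delta_s)-K_0\big\}c_s\,ds.\tag{7}$$
At $z=1$ these are the training equations. The expression in braces is divisible by $z$, so (6) and (7) determine formal power series recursively. In setting (B), use only (6), with $c_t$ prescribed and independent of $z$.

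Let $\Delta_t(z)$ and $c_t(z)$ be these series truncated at degree $q$, and put
$$\vartheta_t(z)=\theta_0+z\Delta_t(z).$$

To control the remainder we need partial products. Let $u=\bigotimes_ku_k$, with $|u_k|=1$, be one of the $m$ normalized features. For a cyclic arc $S=(a,\dots,b-1)$ of at most $n-1$ sites, define
$$W_S(\theta)=(D_aD_b)^{-1/4}\prod_{k\in S}\Big(\sum_su_k^sA_k^s\Big).$$
For the empty arc at $a$, this is $D_a^{-1/2}I$. The inner product $\langle W_S(\theta),W_S(\theta')\rangle_F$ is obtained from $\Psi_u(\theta)\Psi_u(\theta')$ by placing a link at every site outside $S$. Indeed, the sums over the bonds interior to the complementary arc cancel all factors of $\prod_{k\notin S}\eta_k$ except $(D_aD_b)^{-1/2}$.

For a parameter increment $\xi=(\xi_k)_{k\le n}$, put $\bar\xi_k=\sqrt{\omega_k}\sum_su_k^s\xi_k^s$. Cauchy–Schwarz gives $\sum_k\|\bar\xi_k\|_F\le|\xi|$. By multilinearity,
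$$W_S(\theta+\xi)=\sum_{r\ge0}\ \sum_{k_1<\dots<k_r\text{ in }S}W_{S_0}(\theta)\,\bar\xi_{k_1}W_{S_1}(\theta)\cdots\bar\xi_{k_r}W_{S_r}(\theta),\tag{8}$$
where $S_0,\dots,S_r$ are the arcs left after removing $k_1,\dots,k_r$. The same expansion inside the trace gives
$$\|\nabla^r\Psi_u(\theta)\|\le\big(\max_S\|W_S(\theta)\|_F\big)^r\qquad(r\ge1).\tag{9}$$
Both formulas hold for complex parameters. Let $W^{[r]}_{S,t}(z)$ be the $r$th term of (8) at $\theta=\theta_0$ and $\xi=z\Delta_t(z)$.

### B.2 Bounds on the Coefficients

Write $[z^j]$ for the coefficient of $z^j$.

**Lemma B.1.** *There is a universal constant $C_0$ such that, with $\zeta=\ell^{C_0}\beta$, the following bounds hold with probability at least $1-\delta$. First, $\|K_0-I\|\le\zeta$, and $|r_0|\le\ell^{C_0}\sqrt\mu$ in setting (R). Moreover:*

* **(a)** $\int_0^\infty\big(|[z^j]c_t(z)|+|[z^j]\dot\Delta_t(z)|\big)\,dt\le\ell^{C_0}\sqrt\mu\,\zeta^j$ *for $0\le j\le q$;*
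* **(b)** $\sup_t\|[z^j]K(\vartheta_t(z))\|\le\zeta^{\max(j,2)}$ *for $1\le j\le q$;*
* **(c)** $\int_0^\infty\|[z^j]\nabla^2\Psi_{c_t(z)}(\vartheta_t(z))\|\,dt\le\zeta^{j+1}$ *for $0\le j\le q$;*
* **(d)** $\sup_t\|[z^j]W^{[r]}_{S,t}(z)\|_F\le\ell^{C_0}\sqrt\mu\,\zeta^j$ *for all $u,S,j$ and $0\le r\le q$.*

*In setting (B), they hold simultaneously for all admissible directions.*

**Proof.** Only degrees $j\le q(q+1)$ occur.

*Step 1: trees.* Expand every replica around $\theta_0$, and substitute (6) and (7) repeatedly. Each coefficient becomes a weighted sum and time integral of diagrams with free indices, which we call *trees*. The rules are as follows.

* Each contraction of $\theta$-indices is an $\omega$-average of links. Terms that differentiate one replica twice at the same site vanish.
* Each $P_t$ contributes $\|P_t\|$ to the weight. The matrix $P_t/\|P_t\|$ is placed in a wire, in a cap, or on the free index.
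* The vector $r_0=f-F(\theta_0)$ gives either a cap or a single unlinked replica.
* The factor $z(K_0-I)$ gives a centered pair.
* Each factor $z\Delta$ in a Taylor expansion links the root replica of a tree for $\Delta$ to the replica being expanded. We call this an *insertion*.
* In setting (B), expand $c_t$ in the caps $\sqrt\mu\,e_i$, where $(e_i)$ is a fixed orthonormal basis of $V$. The total weight is at most $\sqrt m B/\sqrt\mu\le1$.

The degree $j$ of a tree is the number of its insertions plus the number of its centered pairs. A cluster arising from $K(\theta_0+z\Delta)$ consists of two replicas, plus one for each of its insertions. The root cluster of a tree for $\dot\Delta$, for the Hessian or for $W^{[r]}$ consists of one replica, plus one for each of its insertions.

A tree for $c$ has at most $4j+1$ replicas, and every other tree has at most $4j+2$. This follows by induction: an inserted tree of degree $i$ raises the degree by $i+1$ and adds at most $4(i+1)-2$ replicas, and every term of $K(\theta_0+z\Delta)-K_0$ has an insertion.

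*Step 2: total weights.* Let $a_j$ and $b_j$ be the total absolute weights of the degree-$j$ trees for $c_t$ and $\dot\Delta_t$, integrated over $t\ge0$. Since $\Delta_t=\int_0^t\dot\Delta_s\,ds$, the weights for $[z^j]\Delta_t$ are dominated, for all $t$, by a single measure of mass $b_j$. By (4), the generating functions satisfy, coefficient by coefficient,
$$b\le e^{zb}a,\qquad a\le2\ell+\ell\,(z+e^{2zb}-1)\,a.$$
At $z_0=1/(100\ell^2)$, induction on the partial sums gives $a(z_0)\le4\ell$ and $b(z_0)\le8\ell$. Indeed, $b\le8\ell$ implies $\ell(z_0+e^{2z_0b}-1)\le1/2$ and $e^{z_0b}\le2$.

The weights in (b), (c) and (d) are majorized by $e^{2zb}$, $e^{zb}a$ and $e^{zb}$, respectively. In every case the total weight at degree $j$ is therefore at most $8\ell(100\ell^2)^j$. In (b) and (d), the dominating measure does not depend on $t$.

*Step 3: moments of one tree.* Let $X$ be a tree of degree $j$, and recall that $\ell$ is even.

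In (a) and (d), form the squared Euclidean norm by joining two copies of $X$. A tree for $c$ is joined by a wire. In the other cases the two root clusters are linked, and the merged cluster has two replicas besides those inserted. The order is thus at least $2j$. Hence $|X|^\ell$ is an average of diagrams with $\ell/2$ components and order at least $\ell j$. A tree with no replicas has norm at most $\sqrt\mu$ by construction.

In (b), use $\|X\|^\ell\le\operatorname{Tr}(XX^\top)^{\ell/2}$. This is a connected diagram. Each root cluster has at least three replicas, so the order is at least $\ell\max(j,2)$.

In (c), $X$ is a symmetric matrix, and $\|X\|^\ell\le\operatorname{Tr}X^\ell$. If its root cluster has $i$ insertions, the trace links the $\ell$ copies of this cluster into one cluster of size $\ell(i+1)$. We obtain an average of connected diagrams of order at least $\ell(j+1)-2$.

In all cases $Q\le\ell(4j+2)\le\ell^6$, so Proposition 2.1 applies. Since $\mu^{1/\ell}\le e$ and $\beta^{-2/\ell}\le e$, the $L^\ell$ norm of the norm of $X$ is at most $\ell^{C(j+1)}$ times
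$$\sqrt\mu\,\beta^j\ \text{ in (a) and (d)},\qquad\beta^{\max(j,2)}\ \text{ in (b)},\qquad\beta^{j+1}\ \text{ in (c)}.\tag{10}$$
The argument for (a) with $j=0$ also bounds $|r_0|$.

*Step 4: summing the trees.* In setting (R) the weights are deterministic. By Minkowski's inequality and Step 2, the left sides of (a)–(d) satisfy the same $L^\ell$ bounds (10), with a larger $C$.

In setting (B) the weights may be random. However, the trees of degree $j$ belong to a fixed finite family. A tree is specified by its shape, a site for each link and a basis vector for each cap, so the family has at most $e^{C\ell(j+1)}$ members. Taking the maximum over the family costs a factor $e^{C(j+1)}$ in $L^\ell$. Multiplying this maximum by the total weight gives (10) uniformly over directions.

There are at most $C\ell^6mn^2\le C\ell^6D^2$ quantities to control. Each exceeds $e^2$ times its $L^\ell$ bound with probability at most $e^{-2\ell}$. A union bound, together with Theorem 3.1 for $p=2\ell$, proves the lemma. ∎

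### B.3 The Remainder

From now on we work on the event of Lemma B.1. We take $C_*$ large enough that $\zeta\le1/(10\ell)$. The letter $M$ denotes a bound of the form $e^{C\ell}$ and may change from line to line. Any fixed polynomial in $D$, $\kappa$ and $\ell$ has such a bound, whereas $2^{-q}=2^{-\ell^2}$.

**Lemma B.2.** *For all $t\ge0$ and complex $|z|\le2$, the first three derivatives of $F$ are bounded by $M$ on the ball of radius $1/M$ around $\vartheta_t(z)$.*

**Proof.** Fix $u$, $t$ and $z$. Put $\xi=z\Delta_t(z)$ and $w_r=\max_S\|W^{[r]}_{S,t}(z)\|_F$. By (a), $|\xi|\le M$. Since $W^{[r]}$ is divisible by $z^r$, (d) gives $w_r\le M(2\zeta)^r$ for $r\le q$. In particular, $|\xi|w_q\le1/2$.

For $r>q$, split each product in (8) at its $(q+1)$st increment:
$$W_S^{[r]}=\sum_{k\in S}W^{[q]}_{S_{<k}}\,\bar\xi_k\,W^{[r-q-1]}_{S_{>k}} .$$
Hence $w_r\le|\xi|w_qw_{r-q-1}\le\frac12w_{r-q-1}$. It follows that
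$$\max_S\|W_S(\vartheta_t(z))\|_F\le\sum_rw_r\le2\sum_{r\le q}w_r\le M.$$
By (8), this bound at most doubles under an increment of norm at most $1/(2M)$. Then (9) bounds the derivatives of $\Psi_u$.

Finally, a unit vector in $V$ can be written as $\sum_i\alpha_i\Phi_i$ with $|\alpha|\le\lambda^{-1/2}$, where $\lambda$ is the smallest nonzero eigenvalue of $\Sigma$. Then $\sum_i|\alpha_i||\Phi_i|\le\sqrt{\kappa m}\le M$, so the bounds pass to $F$. ∎

We use the following consequence of Cauchy's estimate. If a polynomial with values in a normed space is bounded by $M$ on $|z|=2$, then its terms of degree greater than $q$ contribute at most $M2^{-q}$ at $z=1$.

Let $E_t(z)$ and $G_t(z)$ be the left side minus the right side of (6) and (7), evaluated on the truncated series. Their coefficients of degree at most $q$ vanish. By (4), (a) and Lemma B.2, they are bounded by $M$ in $L^1(dt)$ on $|z|=2$. Write $\tilde\theta_t,\tilde c_t,E_t,G_t$ for the values of $\vartheta_t(z),c_t(z),E_t(z),G_t(z)$ at $z=1$, with $G=0$ in setting (B). Then
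$$\int_0^\infty(|E_t|+|G_t|)\,dt\le M2^{-q}.\tag{11}$$
Apply the same estimate to the kernel in $L^\infty(dt)$ and to the Hessian in $L^1(dt)$. With (b) and (c), it gives
$$\sup_t\Big\|K(\tilde\theta_t)-\sum_{j=0}^q[z^j]K(\vartheta_t(z))\Big\|\le M2^{-q},\tag{12}$$
$$\sup_t\|K(\tilde\theta_t)-K_0\|\le3\zeta^2,\qquad\int_0^\infty\|\nabla^2\Psi_{\tilde c_t}(\tilde\theta_t)\|\,dt\le1.\tag{13}$$

### B.4 Proof of Theorem 3.2

Put $\nu=2^{-q/2}$ and $\xi_t=\theta_t-\tilde\theta_t$, so that $\xi_0=0$. Since $\ell$ is large, $M\nu\le D^{-3}\le\zeta^3$ for each of the finitely many bounds $M$ below.

**Setting (B).** As long as $|\xi_t|\le\nu$, Lemma B.2 gives
$$\frac d{dt}|\xi_t|\le\big(\|\nabla^2\Psi_{c_t}(\tilde\theta_t)\|+M\nu|c_t|\big)|\xi_t|+|E_t|.$$
By (11), (13) and Grönwall's inequality, $|\xi_t|\le M2^{-q}<\nu$. By continuity, the solution exists and satisfies this bound for all time.

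**Setting (R), up to time $T=2\kappa q$.** Let $\hat c_t=H(f-F(\tilde\theta_t))$. By (a) and Lemma B.2, $|\hat c_t|\le M$. With $J$ and $K$ evaluated at $\tilde\theta_t$, the definitions of $E$ and $G$ give
$$\frac d{dt}\hat c_t=-HK\tilde c_t-HJE_t,\qquad\frac d{dt}(\tilde c_t-G_t)=-HK\tilde c_t+HG_t .$$
Both functions start at $Hr_0$. Subtracting, and using (11) and $T\le M$, we get
$$\int_0^T|\hat c_t-\tilde c_t|\,dt\le M2^{-q}.$$
Consequently $\frac d{dt}\tilde\theta_t=-\nabla\mathcal L(\tilde\theta_t)+E'_t$, where
$$\int_0^T|E'_t|\,dt\le M2^{-q},\qquad\int_0^T\|\nabla^2\Psi_{\hat c_t}(\tilde\theta_t)\|\,dt\le2.$$

We have
$$-\nabla^2\mathcal L(\tilde\theta_t)=-J^\top HJ+\nabla^2\Psi_{\hat c_t}(\tilde\theta_t)\preceq\nabla^2\Psi_{\hat c_t}(\tilde\theta_t).$$
By Lemma B.2, the third derivative of $\mathcal L$ is bounded by $M$ within distance $\nu$ of $\tilde\theta_t$. As long as $|\xi_t|\le\nu$, it follows that
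$$\frac d{dt}|\xi_t|\le\big(\|\nabla^2\Psi_{\hat c_t}(\tilde\theta_t)\|+M\nu\big)|\xi_t|+|E'_t|.$$
Grönwall's inequality and continuity give $|\xi_t|\le M2^{-q}<\nu$ on $[0,T]$.

**Setting (R), after time $T$.** By (13) and Lemma B.2, $\frac12I\preceq K(\theta_t)\preceq2I$ on $[0,T]$. This continues to hold while $|\theta_t-\tilde\theta_T|\le2\nu$. Throughout this period, the excess loss $\mathcal E=\frac12\langle f-F,H(f-F)\rangle$ satisfies
$$\dot{\mathcal E}=-\langle c_t,Kc_t\rangle\le-\mathcal E/\kappa,\qquad|\dot\theta_t|^2\le2|c_t|^2\le4\mathcal E.\tag{14}$$
The distance travelled after time $T$ is therefore at most
$$3\kappa|r_0|e^{-T/(2\kappa)}\le Me^{-q}<\nu.$$
So the solution never leaves the ball of radius $2\nu$ around $\tilde\theta_T$.

**Conclusion.** In both settings, every $\theta_t$ lies within $2\nu$ of some $\tilde\theta_s$. By (13), Lemma B.2 and (a),
$$\sup_t\|K(\theta_t)-K_0\|\le4\zeta^2,\qquad\sup_t|\theta_t-\theta_0|\le3\ell^{C_0}\sqrt\mu .$$
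Together with $\|K_0-I\|\le\zeta$, this proves the theorem for $C_*$ large. ∎

### B.5 Proof of Corollary 3.5

The first claim is (14) in the original time scale. For the second, note that $\sup_t\|K(\theta_t)-I\|\le2\zeta$. By (4) and (5), $\int_0^\infty|c_t|\,dt\le2\ell|r_0|$. Since
$$F(\theta_t)-F_t^\infty=\int_0^te^{-(t-s)H}(K(\theta_s)-I)c_s\,ds,$$
the difference has norm at most $4\ell\zeta|r_0|\le\varepsilon|r_0|$. ∎

## Appendix C. Lower Bounds on Binary Data

The features are standard basis vectors of $\mathcal H$. The projection onto $V$ and the vector $f=\sum_iy_i\Phi_i$ have nonnegative entries. All terms of (2) are therefore nonnegative in the diagrams below, and we obtain lower bounds by keeping only some of them.

Let $S$ range over the nonempty intervals within the last $r=\lceil n/2\rceil$ sites. Then
$$\sum_S\frac{|S|^2}{n^2}=\frac{r(r+1)^2(r+2)}{12n^2}\ge\frac{n^2}{192},\qquad1-\frac{|S|}n\ge\frac13.\tag{15}$$

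### Proof of Theorem 4.1(1)

Let $Z=K_0-I$, written in the basis $(\Phi_i)$. In $Z_{ij}^2$, replicas $1,3$ have cap $\Phi_i$, replicas $2,4$ have cap $\Phi_j$, and the centered pairs are $12$ and $34$.

Take $\pi_k=\{12,34\}$ on $S$ and $\pi_k=\{13,24\}$ off $S$. This term has $L=2$ and $N(\pi)=1$. It is allowed when both links lie in $S$, which has probability $|S|^2/n^2$ under the average over sites. By (15),
$$\mathbb EZ_{ij}^2\ge\frac{n^2}{192D^2}.$$
Proposition 2.1 with $\mu=1$ and $Q=8$ gives $\mathbb EZ_{ij}^4\le C(n/D)^4$. Hence
$$\mathbb E\|Z\|_F^2\ge\rho\,(mn/D)^2,\qquad\mathbb E\|Z\|_F^4\le C(mn/D)^4 .$$
The Paley–Zygmund inequality and $\|Z\|\ge\|Z\|_F/\sqrt m$ prove the claim. ∎

### Proof of Theorem 4.1(2)

Here $H=I$ on $V$ and $\mu=m+|y|^2$. Write $\psi=\Psi_{\Phi_1}$, so that $K_{11}=|\nabla\psi|^2$, and let $\mathcal X_v=\nabla\Psi_v\cdot\nabla$. At $\theta_0$, define
$$U=\mathcal X_vK_{11}\big|_{v=r_0},\qquad Y=\mathcal X_v^2K_{11}\big|_{v=r_0},\qquad Y'=\mathcal X_vK_{11}\big|_{v=(K_0-I)r_0}.$$

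Put $\sigma=1-e^{-t}$ and $\chi=\int_0^tse^{-s}\,ds\in[0,1]$. Solving (6) and (7) to first order gives
$$\Delta_t(z)=\sigma\nabla\Psi_{r_0}+z\Big(\frac{\sigma^2}2\nabla^2\Psi_{r_0}\nabla\Psi_{r_0}-\chi\nabla\Psi_{(K_0-I)r_0}\Big)+O(z^2).$$
On the event of Lemma B.1, we combine (b), (12) and $|\xi_t|\le\nu$. For $t\le1$, this gives
$$\Big|K_{11}(\theta_t)-K_{11}(\theta_0)-\sigma U-\frac{\sigma^2}2Y+\chi Y'\Big|\le3\zeta^3 .$$
The second difference at $\sigma=0,\frac14,\frac12$ eliminates $U$ and yields
$$3\sup_t\|K(\theta_t)-K_0\|\ge\frac{|Y|}{16}-2|Y'|-9\zeta^3.\tag{16}$$

Next,
$$\tfrac12\mathcal X_v^2K_{11}=|\nabla^2\psi\,\nabla\Psi_v|^2+\nabla^3\psi[\nabla\psi,\nabla\Psi_v,\nabla\Psi_v]+\nabla^2\psi[\nabla\psi,\nabla^2\Psi_v\nabla\Psi_v].$$
Substitute $v=f-F(\theta_0)$. The mixed terms have five replicas, so their mean is zero. All other terms have nonnegative Wick expansions.

The first summand is a path with links $12$, $23$ and $34$, in which replicas $1$ and $4$ carry $v$. Keep the matchings that equal $\{12,34\}$ on $S$ and $\{14,23\}$ off $S$. When both copies of $v$ are $F(\theta_0)$, also pair the two additional replicas at every site. These terms have $L=2$. The value of $N(\pi)$ is $|y|^2$ for two copies of $f$, and $m$ for two copies of $F(\theta_0)$. The links are compatible with probability $(|S|/n)^2(1-|S|/n)$. By (15),
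$$\mathbb EY\ge\rho\beta^2.$$

Now replace the two caps $\Phi_1$ by $\sqrt\mu\,\Phi_1$. This expresses $\mu Y$ and $\mu Y'$ as bounded linear combinations of averages of connected diagrams. These diagrams have at most six replicas, and orders $2$ and $3$ respectively. Proposition 2.1 with $h=2$ gives
$$\mathbb EY^2\le C\beta^4,\qquad\mathbb EY'^2\le C\beta^6 .$$

By Paley–Zygmund, $|Y|\ge\rho\beta^2$ with probability at least some universal $\rho_1>0$. By Markov's inequality, $|Y'|\le C\beta^3$ outside an event of probability $\rho_1/4$. Apply Lemma B.1 with $\delta=\rho_1/4$, so that $\ell\le C\log(eD)$. With probability at least $\rho_1/2$, the right side of (16) is at least
$$\rho\beta^2-C\ell^{3C_0}\beta^3.$$
If the exponent in the hypothesis $\beta\le(\log eD)^{-C}$ is large enough, then the hypothesis of Theorem 3.2 holds and this expression is at least $\rho\beta^2/2$. ∎
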